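\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIST}{\mathrm{LIST}}
\newcommand{\CLOCK}{\mathrm{CLOCK}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Descending Price Auctions for Heterogeneous Items with a Bounded Number of Bids: Nearly Tight Welfare Bounds for Independent Unit-Demand Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $m$ distinct items to $n$ unit-demand buyers when each buyer may bid on at most $k$ items and sees no other bids. The buyers' value vectors are independent and have finite means. They need not be identically distributed, and one buyer's values may be arbitrarily correlated.

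For distributions with densities, we prove that there exist anonymous item prices with the following property. If every buyer lists the $k$ items she prefers at these prices, then the best matching on the listed pairs has at least $1-1/\sqrt{k}$ of the optimal expected welfare, for all $n$ and $m$. A guarantee of this order was known for values in $\{0,1\}$. If each item is also restricted to $k$ price levels, we obtain $1-2/\sqrt{k}$. With or without densities, this fraction is attained at some Bayes-Nash equilibrium of a descending price auction that selects winners after the last round and uses buyer-specific scores and payments.

We then show that the exponent $1/2$ is optimal. There are markets with independent $\{0,1\}$ values in which every simultaneous mechanism with $k$ bids, or $k\log_2 m$ bits, per buyer loses a $k^{-1/2}2^{-O(\sqrt{\log k})}$ fraction of the welfare.
\end{abstract}

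\section{Introduction}

A descending price auction asks little of a buyer: she watches a clock and says when to stop. Its cost lies in the number of steps that the clock takes. Alaei, Makhdoumi, Malekian and Niazadeh~\cite{AMMN} proposed to fix this number at $k$ and to measure the worst-case fraction of the optimum that survives. They reduced the question to a non-strategic problem, the batched prophet inequality.\footnote{They state a ratio of $1-e^{-k}$ for one item. That rate cannot hold for large $k$, because with two uniform buyers every mechanism with $k+1$ possible bids loses $\Omega(1/k^2)$~\cite{BNS}. We start from their model and use none of their bounds.} In their model the items are identical, so a buyer only decides \emph{when} to bid.

When the items differ, as lots at a flower auction do, a buyer must also decide \emph{what} to bid on. There are now $m$ clocks, and a bound on the number of levels no longer makes the auction short for the buyer. A bound on the number of bids does, but it creates a coordination problem. Suppose that $n$ buyers slightly prefer the same $k$ items, and that each also has a nearly as good item that nobody else wants. If everyone bids on her $k$ favorites, only about $k/n$ of the welfare remains. Dobzinski, Nisan and Oren~\cite{DNO} showed that with correlated buyers no choice of short simultaneous messages solves this problem. The standard Bayesian model has independent buyers, which leads to the following questions.

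\begin{quote}
\emph{How much welfare is lost in a market of distinct items and independent buyers if each buyer places only $k$ bids, on clocks with only $k$ levels? Can prices announced in advance tell the buyers where to bid?}
\end{quote}

We show that the worst-case loss is $k^{-1/2}$ up to a factor $k^{o(1)}$, and that one anonymous price per item is enough to coordinate the bids.

\subsection{Main Contribution}

Throughout, the buyers are unit-demand, and their value vectors are independent with finite means. The benchmark is the expected value of the maximum-weight matching. We first restrict only the number of items that a buyer names.

\medskip
\noindent\textbf{Main Result 1 (informal):} \emph{If the distributions have densities, there exist anonymous reserve prices such that the $k$ items each buyer prefers at these prices support $1-1/\sqrt{k}$ of the optimal welfare. With or without densities, the VCG auction restricted to bids on $k$ items has a Bayes-Nash equilibrium with this guarantee.}
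\medskip

We choose the reserves so that every item stays unsold with probability at least about $1/\sqrt{k}$. A list of $k$ items then contains about $\sqrt{k}$ or more unsold items on average, and its owner needs an unlisted item only if it contains none. This bad event may be likely, and it may be likeliest for the buyers with the largest values, so we do not bound its probability. We show that it is \emph{fragile}: on average, about $\sqrt{k}$ different buyers could each end it by leaving the market. Hence the buyers' marginal contributions to the loss add up to at least $\sqrt{k}$ times the loss. They also add up to at most the total surplus, and the two facts give the bound. The argument never compares the scales of different values.

We next restrict the number of price levels as well.

\medskip
\noindent\textbf{Main Result 2 (informal):} \emph{If the distributions have densities, $k$ anonymous price levels per item and $k$ threshold bids per buyer give $1-2/\sqrt{k}$ of the optimal welfare when the auctioneer accepts the matching with the highest total bid. With or without densities, suitable buyer-specific scores and payments achieve this fraction at a Bayes-Nash equilibrium.}
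\medskip

One might expect better lists to lose only about $1/k$, since a list of $k$ items can find an item that is free with probability $1/k$. Our third result rules this out, even for messages that are not lists.

\medskip
\noindent\textbf{Main Result 3 (informal):} \emph{There are markets with independent, non-identical buyers and values in $\{0,1\}$ in which every simultaneous mechanism with $k$ bids, or $k\log_2m$ bits, per buyer loses a $k^{-1/2}2^{-O(\sqrt{\log k})}$ fraction of the optimal welfare, regardless of incentives.}
\medskip

Lower bounds for matching often hide a large induced matching behind a random state shared by all players. Independent buyers share no such state. We build a market that generates one from the $\sqrt{T}$ fluctuations in the demand of $T$ independent buyers.

The positive results have four limitations. The prices come from Brouwer's theorem, and we give no efficient algorithm for them. The equilibrium guarantees concern one equilibrium, not all. Winners are selected after the last round. Finally, the objective is welfare: for revenue, a bounded number of messages gives no guarantee even for one buyer with correlated values~\cite{BCKW,HN}.

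\subsection{Further Related Literature}

\paragraph{Local sparsification}
The closest work is by Ahmadian, Cohen and Roghani. In~\cite{ACR1} they introduced the problem in which each random request keeps $k$ of its edges, and asked whether the preserved fraction of the maximum matching tends to one. In~\cite{ACR2} they proved that local sampling rules preserve $1-O(1/\sqrt{k})$ of the expected matching \emph{size} under independent arrivals. This is our shortlist problem with values in $\{0,1\}$. We obtain the same rate for arbitrary values, using anonymous prices, and show that no rule improves its exponent. We are not aware of earlier proofs of either statement.

In stochastic matching with few queries, a sparse subgraph is chosen before its edges are realized independently. Near-optimal subgraphs exist there too, also with weights~\cite{BDH,BD}; see~\cite{Beh,Settle} for recent work. That literature identified correlations between unmatched vertices as the obstacle to sparsification, and Lemma~\ref{lem:fragile} is our way of handling them.

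\paragraph{Auctions with bounded communication}
Blumrosen, Nisan and Segal~\cite{BNS} and Blumrosen and Feldman~\cite{BF} study single-parameter buyers with few possible bids. Mishra and Parkes~\cite{MP} give exactly efficient descending auctions for several items, with no constant bound on rounds or bids. For worst-case or correlated unit-demand buyers, short simultaneous messages lose a factor polynomial in $n$~\cite{DNO}. For independent subadditive buyers, one bid on every item gives half of the welfare~\cite{FFGL}.

Our lower bound uses Behrend's sphere argument~\cite{Behrend} to obtain induced matchings, as Ruzsa and Szemer\'edi did~\cite{RS}. Deriving communication bounds for matching from random subgraphs of such graphs is an idea of Goel, Kapralov and Khanna~\cite{GKK}. What we add is a way to select the hidden matching with independent buyers.

\paragraph{Prophet inequalities}
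Splitting welfare into revenue and surplus at anonymous prices is standard~\cite{FGL}, and so is choosing prices to meet a target probability of sale. A loss of order $1/\sqrt{k}$ is familiar when there are $k$ identical units~\cite{Yan}. In our setting each item has a single copy, and $k$ counts bids.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:model} defines the auction and removes the incentives from the problem. Section~\ref{sec:upper} proves the guarantees and constructs the price levels. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions. Three standard arguments are deferred to the Appendix.

\section{Problem Formulation, Equilibrium, and Reduction}\label{sec:model}

\subsection{The Environment}

A \emph{market} consists of buyers $\N=\{1,\dots,n\}$, items $[m]$, and independent random vectors $v_i=(v_{ij})_{j\in[m]}\in\mathbb{R}^m_{\ge0}$ with commonly known distributions and finite means. Buyer $i$ observes $v_i$ and has quasi-linear utility. An allocation is a matching $M$ of buyers to items, and its welfare is $v(M)=\sum_{(i,j)\in M}v_{ij}$. We put $\OPT=\E[\max_M v(M)]$.

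\begin{definition}[$k$-DPA for heterogeneous items]
The auctioneer announces levels $p_{j,1}>\dots>p_{j,k}>0$ for each item $j$, a winner rule, and a nonnegative tariff $P_i$ for each buyer $i$.
\begin{itemize}
\item In round $t\in[k]$, the clock of item $j$ shows $p_{j,t}$. Each buyer may bid privately, at most once per item and on at most $k$ items in total. Her \emph{bid sheet} $\mu_i$ records these items and the rounds of the bids.
\item After round $k$, the winner rule maps the sheets to a matching in which a buyer can receive only an item that she bid on.
\item A matched buyer $i$ pays $P_i(\mu_i)$. The other buyers pay nothing.
\end{itemize}
\end{definition}

As in a single-item descending auction, a winner's payment depends only on her own bids. The tariff may differ between buyers and need not equal a clock price. The empty sheet is always available, so every equilibrium is interim individually rational.

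We also consider the \emph{$k$-item VCG auction}. Each buyer names at most $k$ items and reports a nonnegative value for each. The auctioneer picks a matching of named pairs with the highest reported value and charges the Clarke payments. These rules do not depend on the distributions.

\subsection{Auctioneer's Problem}

The quantity we want to determine is
\[
\Gamma(k)=\inf_{\text{markets}}\ \sup_{k\text{-DPAs}}\ \sup_{\text{equilibria}}\ \frac{\E[\text{welfare}]}{\OPT}.
\]
The infimum is over markets of all sizes with $\OPT>0$. An equilibrium is a possibly mixed Bayes-Nash equilibrium (BNE).

\subsection{Reduction to a Batched Prophet Inequality for Matchings}

\begin{definition}[Batched prophet inequality for matchings]
A decision-maker fixes a possibly randomized rule for each buyer, which sees only that buyer's values. All values are then drawn at once.
\begin{itemize}
\item In the \emph{shortlist version}, the rule of buyer $i$ outputs a set $L_i$ of at most $k$ items. The reward is the largest $v(M)$ over matchings of pairs $(i,j)$ with $j\in L_i$.
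\item In the \emph{clock version}, the rule outputs a bid sheet. The decision-maker also fixes a winner rule, and the reward is the welfare of the matching that it selects.
\end{itemize}
Let $\LIST_k$ and $\CLOCK_k$ be the suprema of the expected reward in the two versions.
\end{definition}

We have $\CLOCK_k\le\LIST_k\le\OPT$, and no strategy profile of any $k$-DPA has welfare above $\CLOCK_k$. Incentives cost nothing further.

\begin{proposition}\label{prop:reduction}
In every market, (i) some $k$-DPA has a BNE with expected welfare $\CLOCK_k$, and (ii) the $k$-item VCG auction has a BNE with expected welfare $\LIST_k$.
\end{proposition}

The proof, in the Appendix, is the classical argument that externality payments make a team optimum an equilibrium~\cite{Groves,AGV}. In part (i), a bid is scored by the buyer's expected value given her sheet, and the winner rule maximizes the total score.

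\section{Batched Prophet Inequality for Matchings}\label{sec:upper}

\subsection{Approximations Using Balanced Reserve Prices}

In this section $\epsilon\in(0,1)$ is the positive solution of
\begin{equation}\label{eq:eps}
\epsilon(1+\epsilon k)=1 .
\end{equation}
Equivalently $k\epsilon^2=1-\epsilon$, so $\epsilon<1/\sqrt{k}$.

\begin{theorem}\label{thm:list}
Let $k\ge1$, and consider a market in which every $v_i$ has a density. There exists $r\in\mathbb{R}^m_{\ge0}$ such that, if each buyer $i$ lists the $\min\{k,m\}$ items with the largest $v_{ij}-r_j$, then the best matching on the listed pairs has expected welfare at least
\[
(1-\epsilon)\,\OPT\ \ge\ \Bigl(1-\frac1{\sqrt{k}}\Bigr)\OPT .
\]
\end{theorem}

\noindent\textbf{Warm Up (Identical Copies):} For intuition, suppose that every product comes in $k$ identical copies with a common reserve. A list then consists of the copies of one product, and the demand for a product is a sum of independent indicators. If its mean is about $k$, its standard deviation is $O(\sqrt{k})$. Leaving about $\sqrt{k}$ copies unsold on average is therefore enough to absorb a typical fluctuation. In a general market the lists overlap arbitrarily and there is no such sum. One property survives: a single buyer changes the number of unsold items in any list by at most one.

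\subsection{Proof of Theorem \ref{thm:list}}

We use three lemmas. The first is the usual substitutes property of assignment markets (cf.~\cite{Shapley}), and the second is an application of Brouwer's theorem. Both are proved in the Appendix.

\begin{lemma}\label{lem:path}
Consider a weighted bipartite graph in which distinct matchings have distinct weights. Compare the maximum-weight matchings before and after a vertex is deleted.
\begin{enumerate}
\item[(a)] On the opposite side, unmatched vertices stay unmatched, and at most one matched vertex becomes unmatched.
\item[(b)] On the same side, all other matched vertices stay matched.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fixed}
Let $\delta\ge0$ and $\theta\in(0,1)$. Let $\sigma:[\delta,\infty)^m\to[0,1]^m$ be continuous, with $\sigma_j(r)\le\Pr[\max_iv_{ij}\ge r_j]$ for all $j$ and $r$. Then there exists $r\in[\delta,\infty)^m$ such that $\sigma_j(r)\le\theta$ for all $j$, with equality whenever $r_j>\delta$.
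\end{lemma}

The third lemma expresses the fragility described in the introduction. Its proof uses the martingale decomposition familiar from the Efron--Stein inequality~\cite{ES}.

\begin{lemma}\label{lem:fragile}
Let $f$ and $X$ be bounded functions of finitely many independent random variables $Z_1,Z_2,\dots$, with $fX=0$ almost surely. For each $l$, let $f^{(l)}$ and $X^{(l)}$ be bounded functions that do not depend on $Z_l$ and almost surely satisfy
\[
f^{(l)}\le f\qquad\text{and}\qquad X\le X^{(l)}\le X+1 .
\]
Then $\sum_l\E[f-f^{(l)}]\ge\E[X]\,\E[f]$.
\end{lemma}

\begin{proof}
Write $\E_l$ for expectation conditional on $Z_1,\dots,Z_l$. Put
\[
A_l=\E_l[f-f^{(l)}]\ge0,\qquad B_l=\E_l[X^{(l)}-X]\in[0,1].
\]
Independence gives $\E_lf^{(l)}=\E_{l-1}f^{(l)}$, and likewise for $X^{(l)}$. Hence
\[
\E_lf-\E_{l-1}f=A_l-\E_{l-1}A_l,\qquad \E_lX-\E_{l-1}X=-(B_l-\E_{l-1}B_l).
\]
Martingale differences with different indices are orthogonal, so
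\[
\E[X]\,\E[f]=-\mathrm{Cov}(f,X)=\sum_l\E\bigl[A_lB_l-(\E_{l-1}A_l)(\E_{l-1}B_l)\bigr]\le\sum_l\E[A_l].\qedhere
\]
\end{proof}

We now prove the theorem. It is trivial for $k\ge m$, so let $k<m$.

\medskip
\noindent\textbf{Step 1: auxiliary graphs.} Given $r$, let $w_{ij}=v_{ij}-r_j$, and let $L_i$ be the set of the $k$ items with the largest $w_{ij}$. The best surplus of buyer $i$ outside her list is
\[
a_i=\max\Bigl\{0,\ \max_{j\notin L_i}w_{ij}\Bigr\}.
\]
Let $G_0$ be the bipartite graph with an edge $(i,j)$ of weight $w_{ij}$ for every $j\in L_i$. For $s\in(0,1]$, form $G_s$ by giving each buyer with $a_i>0$ a private item $o_i$, joined only to her, by an edge of weight $sa_i$. For $S\subseteq\N$, let $M_s(S)$ be the maximum-weight matching of $G_s$ that uses only buyers in $S$, and let $\Phi_s(S)$ be its weight. We write $S-l$ for $S\setminus\{l\}$.

For fixed $r$ and $s$, almost surely the $w_{ij}$ are distinct and nonzero, and distinct matchings of $G_s$ have distinct weights. Indeed, once the lists and the items attaining the positive $a_i$ are specified, the edge weights are nonconstant affine functions of distinct coordinates of $v$. Ties therefore lie in finitely many hyperplanes. So $M_s(S)$ is well defined and Lemma~\ref{lem:path} applies.

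Take a welfare-maximizing matching, drop its pairs with $w_{ij}\le0$, and move each buyer who holds an unlisted item to her private item. The result is a matching of $G_1$, which shows that
\begin{equation}\label{eq:opt}
\OPT\le\E[\Phi_1(\N)]+\sum_jr_j .
\end{equation}

\noindent\textbf{Step 2: the reserves.} Let $\sigma_j(r)$ be the probability that item $j$ is matched in $M_0(\N)$. For each $r$ and almost every $v$, the lists and this matching are constant in a neighborhood of $r$. By dominated convergence, $\sigma$ is continuous. An optimal matching has no edge of negative weight, so $\sigma_j(r)\le\Pr[\max_iv_{ij}\ge r_j]$.

Fix the vector $r$ given by Lemma~\ref{lem:fixed} with $\delta=0$ and $\theta=1-\epsilon$. Then every item is unmatched in $M_0(\N)$ with probability at least $\epsilon$, and
\begin{equation}\label{eq:alg}
\E\bigl[v(M_0(\N))\bigr]=\E[\Phi_0(\N)]+(1-\epsilon)\sum_jr_j .
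\end{equation}
The matching $M_0(\N)$ uses only listed pairs. By \eqref{eq:opt} and \eqref{eq:alg}, it remains to prove
\begin{equation}\label{eq:goal}
\E[\Phi_1(\N)-\Phi_0(\N)]\le\epsilon\,\E[\Phi_1(\N)] .
\end{equation}

\noindent\textbf{Step 3: the use of a private item is fragile.} Fix $s\in(0,1]$ and a buyer $i$. Let $f_i^s(S)$ be the indicator that $o_i$ exists and is matched in $M_s(S)$. We claim that almost surely
\begin{equation}\label{eq:fragile}
\sum_{l\in\N}\E\bigl[f_i^s(\N)-f_i^s(\N-l)\bigm|v_i\bigr]\ \ge\ (1+\epsilon k)\,\E\bigl[f_i^s(\N)\bigm|v_i\bigr].
\end{equation}
Condition on $v_i$, which fixes $L_i$ and $a_i$. We may assume $a_i>0$. Let $f=f_i^s(\N)$, and let $X$ be the number of items of $L_i$ that are unmatched in $M_0(\N-i)$. For $l\ne i$, let $f^{(l)}=f_i^s(\N-l)$, and let $X^{(l)}$ be the number of items of $L_i$ that are unmatched in $M_0(\N-i-l)$. Neither depends on $v_l$. We check three facts.

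\begin{itemize}
\item Lemma~\ref{lem:path}(a), applied to the deletion of buyer $l$, gives $f^{(l)}\le f$ and $X\le X^{(l)}\le X+1$.

\item We have $fX=0$. Suppose that $j\in L_i$ is unmatched in $M_0(\N-i)$. The graph $G_0$ arises from $G_s$ by deleting items, so by Lemma~\ref{lem:path}(b) item $j$ is also unmatched in $M_s(\N-i)$. Hence
\[
\Phi_s(\N)\ge\Phi_s(\N-i)+w_{ij}>\Phi_s(\N-i)+sa_i .
\]
The right side bounds the weight of every matching that uses $o_i$, so $f=0$.

\item We have $\E[X\mid v_i]\ge\epsilon k$. By Step 2 and Lemma~\ref{lem:path}(a), each item is unmatched in $M_0(\N-i)$ with probability at least $\epsilon$, and this matching is independent of $v_i$.
\end{itemize}

Apply Lemma~\ref{lem:fragile} to the variables $(v_l)_{l\neq i}$. It shows that the terms $l\ne i$ in \eqref{eq:fragile} sum to at least $\epsilon k\,\E[f\mid v_i]$. The term $l=i$ equals $\E[f\mid v_i]$, because $f_i^s(\N-i)=0$. This proves the claim.

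\medskip
\noindent\textbf{Step 4: summing marginal contributions.} Let $D(S)=\Phi_1(S)-\Phi_0(S)$. The function $s\mapsto\Phi_s(S)$ is a maximum of finitely many affine functions. Its slope is $\sum_ia_if_i^s(S)$ wherever the optimal matching is unique. By Fubini's theorem, almost surely this is the case for almost every $s$, and so
\[
D(S)=\int_0^1\sum_ia_if_i^s(S)\,ds .
\]
Multiply \eqref{eq:fragile} by $a_i$, take expectations, sum over $i$ and integrate over $s$. This gives
\begin{equation}\label{eq:lowermarg}
\sum_{l\in\N}\E[D(\N)-D(\N-l)]\ \ge\ (1+\epsilon k)\,\E[D(\N)] .
\end{equation}
On the other hand, $\Phi_0(\N)\ge\Phi_0(\N-l)$ implies
\[
D(\N)-D(\N-l)\le\Phi_1(\N)-\Phi_1(\N-l).
\]
The right side is at most the weight of the edge of $l$ in $M_1(\N)$, and it is zero if $l$ is unmatched. So the left side of \eqref{eq:lowermarg} is at most $\E[\Phi_1(\N)]$. Since $1+\epsilon k=1/\epsilon$, we obtain \eqref{eq:goal}. \hfill\qedsymbol

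\subsection{The Price Trajectories}

Theorem~\ref{thm:list} decides what each buyer bids on. We now decide when. The clocks open at prices high enough that a bid in the first round rarely meets a rival, and they descend in equal steps. We continue to assume densities.

\begin{framed}
\noindent\textbf{Algorithm 1: levels and bids} (with a parameter $\delta>0$)
\begin{enumerate}
\item Give each buyer the list $L_i$ of Theorem~\ref{thm:list}.
\item For $c\in[\delta,\infty)^m$, let $u_i=\max\{0,\max_{j\in L_i}(v_{ij}-c_j)\}$. Say that $i$ \emph{demands} $j$ if $j\in L_i$ and $v_{ij}-c_j\ge u_i$. Choose $c$ so that each item $j$ is demanded by some buyer with probability at most $\epsilon$, with equality if $c_j>\delta$.
\item Set $p_{j,t}=\frac{k+1-t}{k}\,c_j$ for $t=1,\dots,k$.
\item Buyer $i$ bids on $j\in L_i$ in the first round $t$ with $v_{ij}-p_{j,t}\ge u_i$, if there is one.
\item Select a matching of bids with the highest total clock price.
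\end{enumerate}
\end{framed}

The vector $c$ exists by Lemma~\ref{lem:fixed}. The demand probabilities are continuous in $c$ because ties have probability zero.

\begin{theorem}\label{thm:clock}
Consider a market in which every $v_i$ has a density. For all sufficiently small $\delta>0$, the matching selected by Algorithm 1 has expected welfare at least $(1-2/\sqrt{k})\,\OPT$.
\end{theorem}

\begin{proof}
We may assume $k>4$, so that $\epsilon<1/2$. Let $M^*$ be the best matching on the listed pairs, and put
\[
W=\E[v(M^*)],\qquad C=\sum_jc_j,\qquad U=\sum_i\E[u_i].
\]
The first-round bids are exactly the demands. Almost surely, a buyer demands one item if $u_i>0$ and none otherwise. Call a buyer with $u_i>0$ \emph{uncontested} if nobody else demands her item. By independence, given $v_i$ this has probability at least $1-\epsilon$.

Giving each demanded item to one of the buyers who demand it produces a matching of listed pairs. It contains every uncontested buyer, and its pairs satisfy $v_{ij}=c_j+u_i$. Therefore
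\begin{equation}\label{eq:opening}
W\ge\epsilon(C-m\delta)+(1-\epsilon)U .
\end{equation}

For $j\in L_i$, let $b_{ij}$ be the price at which $i$ bids on $j$, or zero if she does not bid. Then $v_{ij}\le b_{ij}+u_i+c_j/k$. If she does bid, then also $v_{ij}\ge b_{ij}+u_i$. The selected matching $M$ maximizes the sum of the $b_{ij}$, so
\[
v(M^*)-v(M)\le\frac Ck+\sum_{i\text{ unmatched in }M}u_i .
\]
Every uncontested buyer is matched in $M$. Otherwise, giving her the item she demands would strictly raise the total price. Taking expectations, and using $1/k=\epsilon^2/(1-\epsilon)$ and \eqref{eq:opening}, we get
\[
W-\E[v(M)]\le\frac Ck+\epsilon U=\frac{\epsilon}{1-\epsilon}\bigl(\epsilon C+(1-\epsilon)U\bigr)\le\frac{\epsilon}{1-\epsilon}W+\frac{m\delta}{k}.
\]
Theorem~\ref{thm:list} gives $W\ge(1-\epsilon)\OPT$, and hence $\E[v(M)]\ge(1-2\epsilon)\OPT-m\delta/k$. Since $\epsilon<1/\sqrt{k}$ and $\OPT>0$, the claim holds for small $\delta$.
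\end{proof}

We can now drop the densities and restore the incentives.

\begin{theorem}\label{thm:auction}
In every market of unit-demand buyers with independent value vectors and finite means,
\begin{enumerate}
\item[(i)] some $k$-DPA has a BNE with expected welfare at least $(1-2/\sqrt{k})\,\OPT$;
\item[(ii)] the $k$-item VCG auction has a BNE with expected welfare at least $(1-1/\sqrt{k})\,\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add to each $v_{ij}$ an independent noise term, uniform on $[0,\eta]$. The perturbed vectors have densities, and the optimum does not decrease. The rules of Theorems~\ref{thm:list} and~\ref{thm:clock} for the perturbed market are randomized rules for the original market, where each matching is worth at most $m\eta$ less. Letting $\eta\to0$ gives $\LIST_k\ge(1-1/\sqrt{k})\OPT$ and $\CLOCK_k\ge(1-2/\sqrt{k})\OPT$. Now apply Proposition~\ref{prop:reduction}.
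\end{proof}

The equilibrium strategies and winner rule need not be those of Theorems~\ref{thm:list} and~\ref{thm:clock}. Those theorems serve to certify the equilibrium welfare.

\section{A Nearly Matching Lower Bound}\label{sec:lower}

In a \emph{simultaneous mechanism with $B$ bits}, each buyer sends one of at most $2^B$ messages, based on her own values. The auctioneer then chooses any matching. Public and private randomness are allowed, and incentives are ignored.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa$ with the following property. For every $k\ge2$, there is a market with independent buyers, values in $\{0,1\}$, and $m\le k\,2^{\kappa\sqrt{\log k}}$ items, in which every simultaneous mechanism with $k\lceil\log_2(m+1)\rceil$ bits has expected welfare at most
\[
\Bigl(1-k^{-1/2}\,2^{-\kappa\sqrt{\log k}}\Bigr)\OPT .
\]
The same upper bound holds for $\LIST_k$ and $\CLOCK_k$ in this market.
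\end{theorem}

Together with Theorem~\ref{thm:auction}, this gives
\[
k^{-1/2}\,2^{-\kappa\sqrt{\log k}}\ \le\ 1-\Gamma(k)\ \le\ 2k^{-1/2}.
\]

The market has $Q$ special buyers, whom we call searchers. A searcher may need to know two things: which of about $Q$ gates has room for her, and which of that gate's $Q$ doors are open. She must therefore describe about $Q^2$ values. Hiding both facts from all the searchers takes about $Q^2$ items, so about a $1/Q$ fraction of the welfare is at stake.

\subsection{The Environment}

Fix an integer $d\ge2$. Let $q=2^d$ and $Q=q^d$, and define
\[
\mathcal X=\{0,\dots,q-1\}^d,\qquad \mathcal A=\{q,\dots,2q-1\}^d,\qquad \mathcal B=\{1,\dots,2q\}^d .
\]
Note that $a-x\in\mathcal B$ for all $a\in\mathcal A$ and $x\in\mathcal X$.

The squared Euclidean norm takes at most $dq^2$ values on $\mathcal X$. So there is a set $Y\subseteq\mathcal X$ of at least $Q/(dq^2)$ vectors of equal norm. The inner product $\ip{a-x}{x}$ is an integer in $[0,2dq^2)$. So there is an integer $h$ in this range for which
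\begin{equation}\label{eq:P}
\mathcal P=\{(a,x)\in\mathcal A\times Y:\ip{a-x}{x}=h\}\qquad\text{satisfies}\qquad|\mathcal P|\ge\frac{Q^2}{2d^2q^4}.
\end{equation}
We use one geometric fact. For $a\in\mathcal A$ and $x,y\in Y$,
\begin{equation}\label{eq:sphere}
\ip{a-y}{x}\le h\le\ip{a-x}{x}\quad\Longrightarrow\quad y=x\ \text{ and }\ (a,x)\in\mathcal P .
\end{equation}
Indeed, the hypothesis gives $\ip yx\ge\|x\|^2=\|y\|^2$, so $\|x-y\|^2\le0$.

Put $\Delta=|\mathcal B|q^2$, $T=4d^4\Delta^2$ and $\lambda=2\ln(8Q)$. Then $\lambda\le Q$. A buyer \emph{wants} an item if she values it at $1$, and all other values are $0$. The market has four parts, and all random choices below are independent.

\begin{itemize}
\item \emph{Pools.} For each $(c,t)\in[d]\times\{0,\dots,d-1\}$ there is a pool of $T$ items with $2T-\Delta$ \emph{local buyers}. A local buyer is active with probability $1/2$. If active she wants every item of her pool, and otherwise she wants nothing.

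\item \emph{Gates.} For each $b\in\mathcal B$ there is a gate, which is a set of $h+1$ items. For each gate $b$ and pool $(c,t)$ there are $2^tb_c$ \emph{link buyers}, who want all items of that gate and of that pool. Since $2^tb_c\le q^2$, each pool has at most $\Delta$ link buyers.

\item \emph{Doors.} For each gate $b$ there are $Q$ further items $(b,e)$, $e\in[Q]$, called its doors. Each door has its own \emph{keeper}, a buyer who wants that door. With probability $\lambda/Q$ she also wants the $h+1$ items of gate $b$, and then the door is \emph{open}.

\item \emph{Searchers.} For each $a\in\mathcal A$ there is a searcher. She holds uniform bits $\xi_{a,y,e}$ for $y\in Y$ and $e\in[Q]$, and she wants door $(a-y,e)$ exactly when $\xi_{a,y,e}=1$.
\end{itemize}

The buyers are independent, and the number of items is
\begin{equation}\label{eq:m}
m=d^2T+|\mathcal B|(h+1+Q)\le Q^2\,2^{O(d)} .
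\end{equation}

Call a pool \emph{hot} if at least $T$ of its local buyers are active, and \emph{cold} if at most $T-\Delta$ are. The two events are equally likely, by the symmetry of the binomial distribution. Each value of that distribution has probability at most $1/\sqrt{T}$. So a pool is neither hot nor cold with probability at most $\Delta/\sqrt T=1/(2d^2)$.

For $x\in\mathcal X$, write $x_c=\sum_t2^tx_{c,t}$ in binary. Let $\mathcal E_x$ be the event that each pool $(c,t)$ is hot if $x_{c,t}=1$ and cold if $x_{c,t}=0$. These $Q$ events are disjoint and equally likely. By a union bound over the $d^2$ pools,
\begin{equation}\label{eq:state}
\Pr[\mathcal E_x]\ge\frac1{2Q}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

For $x\in Y$, let $\mathcal C_x=\{a:(a,x)\in\mathcal P\}$. On the event $\mathcal E_x$, call a searcher $a$ \emph{unlucky} if she wants no open door of gate $a-x$. Say that a matching \emph{serves} her if it gives her an open door of gate $a-x$ that she wants.

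\begin{lemma}\label{lem:cover}
Let $x\in Y$. On the event $\mathcal E_x$, every matching $M$ satisfies
\[
\max_{M'}v(M')-v(M)\ \ge\ \#\{a\in\mathcal C_x:M\text{ does not serve }a\}-\#\{\text{unlucky searchers}\}.
\]
\end{lemma}

\begin{proof}
Call a link buyer hot if her pool is hot. Gate $b$ has $\sum_{c,t}2^tb_cx_{c,t}=\ip bx$ hot link buyers. Call the gate \emph{slack} if $\ip bx\le h$, and \emph{full} otherwise. Let $K$ consist of the following buyers and items:
\begin{enumerate}
\item the items of each hot pool;
\item the active local buyers and the link buyers of each cold pool;
\item the $h+1$ items of each full gate, and the hot link buyers of each slack gate;
\item the keeper of each open door of a slack gate, and every door that is not an open door of a slack gate;
\item the searchers $a$ with $\ip{a-x}{x}<h$.
\end{enumerate}

We first bound $v(M)$. A pair of value $1$ that involves a pool item meets $K$ by 1 and 2. A pair of a link buyer and a gate item meets $K$ by 2 and 3. A pair of value $1$ that involves a keeper meets $K$ by 3 and 4. So a pair of value $1$ that avoids $K$ consists of a searcher $a$ with $\ip{a-x}{x}\ge h$ and an open door of a slack gate $a-y$, for some $y\in Y$. By \eqref{eq:sphere}, $y=x$ and $a\in\mathcal C_x$. Therefore
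\[
v(M)\le|K|+\#\{a\in\mathcal C_x:M\text{ serves }a\}.
\]

We next construct a good matching. Fill each hot pool with active local buyers. Place all active local buyers and all link buyers of each cold pool in that pool, which has room for them. Fill each full gate with hot link buyers. Place all hot link buyers of each slack gate in that gate, which leaves a spare item. Give each keeper her door. The welfare so far equals the number of elements of $K$ under 1--4.

Now take each searcher $a$ who has $\ip{a-x}{x}\le h$ and is not unlucky. Her gate $a-x$ is slack, and distinct searchers have distinct such gates. Give her an open door of this gate that she wants, and move its keeper to the spare item. The resulting welfare is at least $|K|+|\mathcal C_x|$ minus the number of unlucky searchers. Subtracting the bound on $v(M)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:info}
If $B\le B_d:=Q^2/(128\lambda^2d^2q^4)$, then every simultaneous mechanism with $B$ bits has expected welfare at most $\OPT-Q/(16d^2q^4)$.
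\end{lemma}

\begin{proof}
By fixing its random coins, we may assume that the mechanism is deterministic. Let $\mu_a$ be the message of searcher $a$, and put
\[
\beta_{a,y,e}=\Bigl|\Pr[\xi_{a,y,e}=1\mid\mu_a]-\tfrac12\Bigr| .
\]
Her bits are independent, so their mutual informations with $\mu_a$ sum to at most $B\ln2$ nats. By Pinsker's inequality, each of them is at least $2\E[\beta_{a,y,e}^2]$. Hence
\begin{equation}\label{eq:pinsker}
\sum_{y\in Y}\sum_{e\in[Q]}\E[\beta_{a,y,e}^2]\le B\qquad\text{for every }a\in\mathcal A .
\end{equation}

Fix $x\in Y$ and $a\in\mathcal C_x$. Condition on $\mu_a$ and on values of all the other buyers for which $\mathcal E_x$ holds. This determines the item that $a$ receives. By independence, the other buyers' values reveal nothing further about her bits. So she is served with probability at most $\frac12+\sum_e\beta_{a,x,e}$, where the sum is over the open doors $(a-x,e)$. Each door is open with probability $\lambda/Q$, independently of $\mathcal E_x$ and $\mu_a$. Thus
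\[
\Pr[a\text{ is served}\mid\mathcal E_x]\le\frac12+\frac\lambda Q\sum_{e\in[Q]}\E[\beta_{a,x,e}] .
\]
Given $\mathcal E_x$, the expected number of unlucky searchers is $Q(1-\lambda/(2Q))^Q\le Q\exp(-\lambda/2)=1/8$.

Let $\Lambda\ge0$ be the optimal welfare minus the welfare of the mechanism. If $\mathcal C_x\neq\emptyset$, then $1/8\le|\mathcal C_x|/8$, and Lemma~\ref{lem:cover} gives
\[
\E[\Lambda\mid\mathcal E_x]\ge\frac38|\mathcal C_x|-\frac\lambda Q\sum_{a\in\mathcal C_x}\sum_{e\in[Q]}\E[\beta_{a,x,e}] .
\]
This also holds if $\mathcal C_x=\emptyset$. Sum over $x\in Y$. There are $|\mathcal P|Q$ terms $\E[\beta_{a,x,e}]$, and by \eqref{eq:pinsker} their squares sum to at most $QB$. By Cauchy--Schwarz,
\[
\sum_{x\in Y}\E[\Lambda\mid\mathcal E_x]\ge\frac38|\mathcal P|-\lambda\sqrt{|\mathcal P|B}\ge\frac14|\mathcal P| ,
\]
where the last step uses $B\le B_d\le|\mathcal P|/(64\lambda^2)$. Finally, \eqref{eq:state} and \eqref{eq:P} give $\E[\Lambda]\ge|\mathcal P|/(8Q)\ge Q/(16d^2q^4)$.
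\end{proof}

It remains to choose $d$. Recall that $Q=2^{d^2}$. We have $B_d\ge Q^22^{-O(d)}$, and $\log_2m=O(d^2)$ by \eqref{eq:m}. Take the least $d\ge2$ with $k\lceil\log_2(m+1)\rceil\le B_d$. Passing from $d-1$ to $d$ multiplies $Q$ by $2^{2d-1}$, so minimality gives $k\ge Q^22^{-O(d)}$. Hence
\[
d=O(\sqrt{\log k}),\qquad Q\le\sqrt k\,2^{O(\sqrt{\log k})},\qquad m\le k\,2^{O(\sqrt{\log k})} .
\]
Since $\OPT\le m$, Lemma~\ref{lem:info} shows that the fraction of welfare lost is at least
\[
\frac{Q}{16d^2q^4m}\ge Q^{-1}2^{-O(d)}\ge k^{-1/2}\,2^{-O(\sqrt{\log k})} .
\]
A shortlist rule can be simulated by having each buyer name the listed items that she wants. This takes at most $k\lceil\log_2(m+1)\rceil$ bits. So the bound applies to $\LIST_k$, and therefore to $\CLOCK_k$. \hfill\qedsymbol

\section{Conclusion}\label{sec:conclusion}

For independent unit-demand buyers, $O(1/\gamma^2)$ simultaneous bids per buyer, on clocks with as many levels, recover a $1-\gamma$ fraction of the optimal welfare in a market of any size. The exponent $2$ cannot be lowered. Thus the need for interaction found in~\cite{DNO} for unit-demand buyers depends on correlation between them.

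Three questions remain open. The first is whether the reserves of Theorem~\ref{thm:list} can be computed efficiently. The second is whether some payment rule gives a similar guarantee in every equilibrium. The third concerns the factor $2^{O(\sqrt{\log k})}$ between our bounds. It comes from Behrend's construction, and we do not know whether the true loss is $o(k^{-1/2})$.

\appendix
\section{Omitted Proofs}

\subsection*{Proof of Proposition \ref{prop:reduction}}

We first show that the suprema are attained, by a standard compactness argument (cf.~\cite{MW}). Let each buyer have a finite set of actions, and let $\Psi(v,\mu)$ be integrable in $v$ for each action profile $\mu$. The randomized rules $\pi_i(\mu_i\mid v_i)$ of buyer $i$ form a weak-$*$ compact set of tuples of $L^\infty$ functions of $v_i$. Consider the objective
\[
\sum_\mu\E\Bigl[\Psi(v,\mu)\prod_i\pi_i(\mu_i\mid v_i)\Bigr].
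\]
By independence, it is continuous in the product topology if each $\Psi(\cdot,\mu)$ is a finite sum of products of integrable functions of the individual $v_i$. Such sums are dense in $L^1$, and $L^1$ approximation of $\Psi$ approximates the objective uniformly in $\pi$. So the objective is always continuous, and it has a maximizer.

At a maximizer, almost every type $v_i$ uses only actions that maximize the conditional expectation of $\Psi$ against the other buyers' rules. Otherwise, switching every type to her first maximizing action would raise the objective. After a change on a null set, this holds for all types.

\medskip
\noindent\emph{Part (i).} Fix any price levels. There are finitely many sheets, and hence finitely many winner rules. So some winner rule and some profile $\pi$ attain $\CLOCK_k$.

Define the score $\hat v_{ij}(\mu_i)=\E[v_{ij}\mid\mu_i]$, with score zero for sheets of probability zero. By independence, $\hat v_{ij}(\mu_i)$ is also the expectation of $v_{ij}$ given all the sheets. We may therefore replace the winner rule by one that always selects a matching of bids with the highest total score. The pair remains optimal.

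Suppose that buyer $i$ submits $\mu_i$ and the others follow $\pi$. Let $x_{ij}(\mu_i)$ be the probability that she receives $j$. Let $H_i(\mu_i)$ be the expected welfare of the other buyers, which equals their expected total score. Neither quantity depends on $v_i$. By the optimality of $\pi$, she uses only sheets that maximize
\begin{equation}\label{eq:br}
\sum_jv_{ij}x_{ij}(\mu_i)-\bigl(H_i(\emptyset)-H_i(\mu_i)\bigr).
\end{equation}
Whenever $i$ is unmatched, the others receive the highest total score that their sheets allow. So $H_i(\emptyset)\ge H_i(\mu_i)$, with equality if $\sum_jx_{ij}(\mu_i)=0$. Set
\[
P_i(\mu_i)=\frac{H_i(\emptyset)-H_i(\mu_i)}{\sum_jx_{ij}(\mu_i)}\ge0,
\]
with $0/0=0$. Then \eqref{eq:br} is the interim utility of buyer $i$, and $\pi$ is a BNE.

\medskip
\noindent\emph{Part (ii).} Let $\Psi(v,L)$ be the best welfare on the listed pairs. Take list rules that attain $\LIST_k$, and let each buyer report her true values on her list.

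Suppose that the others behave in this way, and that buyer $i$ names a list $L_i$ with arbitrary reports. Her utility is the true welfare of the selected matching minus a term that she cannot affect. That welfare is at most $\Psi(v,L)$, with equality if her reports are true. Her list already maximizes the conditional expectation of $\Psi$, so she has no profitable deviation. \hfill\qedsymbol

\subsection*{Proof of Lemma \ref{lem:path}}

Let $M$ and $M'$ be the optimal matchings before and after the deletion of a vertex $z$. Suppose that a nonempty component of $M\triangle M'$ avoids $z$. Switching both matchings along it changes their weights by opposite nonzero amounts, which improves one of them. This is a contradiction.

So $M\triangle M'$ is empty, or it is a single path that starts at $z$ with an edge of $M$. Along this path, each vertex on the opposite side is entered by an edge of $M$, and all but possibly the last are left by an edge of $M'$. This gives (a). Each vertex other than $z$ on the same side is entered by an edge of $M'$, which gives (b). \hfill\qedsymbol

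\subsection*{Proof of Lemma \ref{lem:fixed}}

Choose $R>\delta$ with $\Pr[\max_iv_{ij}\ge R]<\theta$ for all $j$. Map $r\in[\delta,R]^m$ to the vector whose $j$th coordinate is the point of $[\delta,R]$ nearest to $r_j+\sigma_j(r)-\theta$. This map is continuous, so it has a fixed point $r$ by Brouwer's theorem.

No coordinate of $r$ equals $R$, since $r_j=R$ implies $\sigma_j(r)<\theta$ and the map would lower it. If $\delta<r_j<R$, then $\sigma_j(r)=\theta$. If $r_j=\delta$, then $\sigma_j(r)\le\theta$. \hfill\qedsymbol

\end{document}
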